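# How Long Must the Rosetta Stone Be? Sharp Sample Thresholds and Optimal Noise for Multi-View Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Two views of independent sources can be demixed under arbitrary invertible mixings, but only because they are noisy: noiseless views reveal a dictionary between the views and nothing more. Heavy noise is also harmful. We ask how many paired samples are needed, and how much noise makes this number smallest. We answer both questions for $D$ components with $q$ equally likely values each, mixed by arbitrary bijections of the $K=q^D$ possible words. Under symmetric noise, exact demixing has a sharp threshold at $K\ln K/\min\{1,2\mu,2\Delta\}$ samples. Here $\mu$ is the probability that the views differ before mixing, and $\Delta$ is a squared Hellinger distance. For binary components, the optimal disagreement rates form the window from about $(\ln 2)/D$ to $(2-\sqrt3)/4\approx 6.7\%$. Inside it, demixing both views costs asymptotically no more than seeing every word once. We also find the threshold for almost every component-wise corruption and any fixed number of views, and a second threshold, of order $K\ln\ln K$, for demixing most words. All thresholds are attained in time polynomial in $K$ and the sample size.

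## 1 INTRODUCTION

Suppose that $N$ views of a latent vector $s$ are generated by

$$x_j=f_j(z_j),\qquad z_{ji}=g_j(s_i,n_{ji}),\qquad j=1,\dots,N,\quad i=1,\dots,D. \tag{1}$$

The sources $s_i$ and the noise variables $n_{ji}$ are independent, the corrupters $g_j$ act on one component at a time, and the mixings $f_j$ are unknown invertible maps. The task is to invert the $f_j$ from joint observations of the views.

One view does not suffice [19]. Gresele, Rubenstein, Mehrjou, Locatello and Schölkopf [15] proved that two sufficiently distinct views do, given unlimited data. They likened the problem to reading a Rosetta Stone on which both languages are unknown.

They also pointed out that their argument needs the noise. Without it, the stone teaches us to translate each language into the other, but says nothing about how either is built. With too much noise the two texts are unrelated. Some intermediate amount must therefore be best, and an identifiability theorem cannot say which. This leads to our question:

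> How long must the stone be before both languages can be deciphered, and how much noise makes it shortest?

Our main contribution is an answer with the exact leading constant, for finite alphabets and completely unrestricted mixings. There are exactly three obstructions. A word may never appear. A word may always be translated perfectly. Or two similar words may be translated so badly that they are confused. Once the stone is long enough to remove all three, a polynomial-time algorithm deciphers it.

Section 2 sets up the problem and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 discusses their scope. The proofs are in the appendix.

## 2 NONLINEAR ICA OVER A FINITE VOCABULARY

In $\mathbb R^D$ with $D\ge2$, a diffeomorphism can move any finite list of distinct points to any other list of the same length. A finite-sample theory must therefore restrict either the mixing or the resolution of the components. We restrict the resolution.

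Each $z_{ji}$ takes values in an alphabet $[q]=\{1,\dots,q\}$, with $q\geq 2$. Write $\mathcal Z=[q]^D$ and $K=q^D$. Each $f_j$ is an arbitrary bijection from $\mathcal Z$ onto a known vocabulary $\mathcal X_j$. We call $f_j(z)$ a *word*, $z$ its *spelling*, and the $z_i$ its *letters*. The stone consists of $M$ independent *lines* $(x_1,\dots,x_N)$.

We assume that $(z_{1i},\dots,z_{Ni})$ has the same law $p$ at every position $i$, that this *letter law* is known, and that its one-dimensional marginals are uniform. Uniform marginals arise, for example, when continuous corruptions are quantized into equiprobable bins. They make each view uniform on its vocabulary, so one view alone carries no information about its mixing.

As usual in ICA, the order of the components and the names of their values cannot be recovered.

**Definition 1.** Maps $h_j:\mathcal X_j\to\mathcal Z$ *decipher* the stone if there are a permutation $\pi$ of the positions and permutations $\kappa_{ji}$ of $[q]$ such that

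$$h_{j,i}(f_j(z))=\kappa_{ji}(z_{\pi(i)})\quad\text{for all } i \tag{2}$$

holds for every $j$ and $z$. We call $M^*$ the *decipherment length* if the following hold for every fixed $\gamma\in(0,1)$, as $D\to\infty$ with $q$ and $N$ fixed.

1. If $M\ge(1+\gamma)M^*$, some decoder deciphers the stone with probability tending to one, uniformly over the mixings.
2. If $M\le(1-\gamma)M^*$ and the mixings are independent and uniformly random, every decoder succeeds with probability tending to zero.

The permutation $\pi$ is common to all views, so the recovered representations are aligned in the sense of [15]. A decoder is *efficient* if it runs in time polynomial in $K$ and $M$. The exponent may depend on $\gamma$ and on the fixed parameters.

## 3 DECIPHERMENT WITH MULTIPLE VIEWS

We treat three versions of the question.

I. For two views with symmetric noise, we follow the decipherment length from arbitrarily weak noise to heavy noise (Section 3.1).

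II. For a fixed letter law, we allow general corrupters and any number of views (Section 3.2).

III. We then require only that most words be deciphered (Section 3.3).

### 3.1 TWO VIEWS AND THE OPTIMAL AMOUNT OF NOISE

Let $s_i$ be uniform on $[q]$. A *resampling corrupter* keeps $s_i$ with probability $\rho_j$ and otherwise outputs a fresh uniform letter. The case $\rho_1=1$ is a noiseless view. Put $\rho=\rho_1\rho_2$. The two views disagree at each position with probability $\epsilon=(1-\rho)(1-1/q)$. Define

$$\mu=1-(1-\epsilon)^D,\qquad \Delta=\Big(\sqrt{1-\epsilon}-\sqrt{\epsilon/(q-1)}\Big)^2 .$$

**Theorem 2.** *Fix $\epsilon_0<1-1/q$. For every sequence $\epsilon=\epsilon_D\in(0,\epsilon_0]$, the decipherment length of two views with resampling corrupters is*

$$M^*=\frac{K\ln K}{\min\{1,\;2\mu,\;2\Delta\}} .$$

*It is attained by an efficient decoder.*

Appendix D proves the upper bound and Appendix E the lower bound.

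With $d=M/K$, the three terms have the following meaning.

- A given word is absent with probability about $e^{-d}$.
- A given word and its exact translation occur with no other words with probability about $e^{-2d\mu}$. Nothing then links this pair to the rest of the vocabulary.
- The data favour exchanging two given words that differ in one letter with probability about $e^{-2d\Delta}$. The factor 2 comes from invertibility, since an error must involve at least two words.

The second term makes quantitative the requirement that the views be sufficiently distinct. Minimizing the formula gives the best noise level.

**Corollary 3.** *The expression for $M^*$ takes its least value, $K\ln K$, exactly when $\mu\ge\frac12$ and $\Delta\ge\frac12$. For binary sources this is the window*

$$1-2^{-1/D}\;\le\;\epsilon\;\le\;\frac{2-\sqrt3}{4}.$$

Thus at least half of the lines should contain a discrepancy, and at most about 6.7% of the letters should be discrepant. In this window, the stone need only be as long as a coupon collector requires to see the vocabulary.

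The weak-noise end of the theorem has a consequence for random graphs.

**Corollary 4.** *Keep each edge of the hypercube $\{0,1\}^D$ independently with fixed probability $r$, and hide the vertex labels by a random permutation. If $r>\frac12$, all labels can be recovered up to an automorphism of the hypercube, in randomized time $2^{O(D)}$ and with probability tending to one. If $r<\frac12$, every method succeeds with probability tending to zero.*

Appendix F gives the reduction.

### 3.2 GENERAL CORRUPTERS AND MORE VIEWS

Let $p_j(\cdot\mid a)$ be the law of the other $N-1$ letters at a position, given that view $j$ has letter $a$ there. Define

$$\Delta=\min_{j,\ a\ne a'}\Big(1-\sum_b\sqrt{p_j(b\mid a)\,p_j(b\mid a')}\Big).$$

For two resampling corrupters this is the $\Delta$ of Section 3.1.

**Theorem 5.** *Fix $N\ge2$ and a letter law with separated letters (Definition 6 below). The decipherment length is*

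$$M^*=\frac{K\ln K}{\min\{1,2\Delta\}},$$

*and it is attained by an efficient decoder.*

See Appendices C and E for the proof. The hypothesis concerns the leading canonical variates of a single position.

**Definition 6 (Separated letters).** For $j\ne l$, let $w_{jl}(a,b)=\mathbb P(z_{li}=b\mid z_{ji}=a)$. Let $\rho_{jl}$ be its largest singular value on mean-zero functions. Collect an orthonormal basis of the corresponding left singular functions into a map $\xi_{jl}:[q]\to\mathbb R^m$. The law $p$ has *separated letters* if it is strictly positive and, for all $j\ne l$:

- $\rho_{jl}>0$;
- $\xi=\xi_{jl}$ is a *Sidon map*, meaning that the sums $\xi(a)+\xi(b)$ with $a\le b$ are all distinct.

Among strictly positive laws, the condition holds for binary laws with pairwise dependent views, for resampling corrupters with all $\rho_j>0$, and for Lebesgue-almost every law with uniform marginals (Appendix F).

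Some condition is necessary. If each letter consists of two independent bits with independent and identical noise, then bits can be regrouped between positions, and (2) is unattainable. In that example the points $\xi(a)$ form a square.

The theorem also measures the value of adding languages.

**Corollary 7.** *Let $N$ views use the same resampling corrupter, with retention probability in $(0,1)$. The constant $M^*/(K\ln K)$ is nonincreasing in $N$. As $N\to\infty$, it converges to its value for one such view paired with one noiseless view.*

In this sense, infinitely many noisy translations are worth exactly one perfect translation. The proof is in Appendix F.

### 3.3 INCOMPLETE DECIPHERMENT

Complete decipherment is governed by the unluckiest words. Typical words become readable much sooner. The relevant constant is the Chernoff information

$$\mathcal I=\min_{j,\ a\ne a'}\ \max_{0\le t\le1}\Big(-\ln\sum_b p_j(b\mid a)^{1-t}p_j(b\mid a')^{t}\Big).$$

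**Theorem 8.** *Under the hypotheses of Theorem 5, put $M^\circ=K\ln\ln K/\mathcal I$ and fix $\gamma\in(0,1)$. The following hold with probability tending to one.*

1. *If $M\ge(1+\gamma)M^\circ$, an efficient decoder satisfies (2) for all but $o(K)$ words in every view, whatever the mixings.*
2. *Suppose that $M\le(1-\gamma)M^\circ$ and the mixings are independent and uniformly random. In a view attaining the minimum in $\mathcal I$, any decoder satisfies (2) for only $o(K)$ words, for every choice of $\pi$ and the $\kappa_{ji}$.*

This is proved alongside Theorem 5. The fraction of correctly spelled words thus jumps from zero to one when each word has been seen only about $\ln D/\mathcal I$ times.

## 4 RELATED WORK

### 4.1 NONLINEAR AND FINITE-ALPHABET ICA

The identifiability theorems of [15, 18, 20] concern population distributions. Lyu and Fu [23] and Jiang [21] give finite-sample analyses of contrastive nonlinear ICA. They assume smooth models and encoder classes of bounded complexity, and they bound an approximate identification error. Here the mixing ranges over all $K!$ bijections, recovery is exact, and the upper and lower bounds agree in the leading constant.

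ICA over finite alphabets has been studied from one view, with linear mixing [28] and with arbitrary invertible mixing [26]. That setting relies on nonuniform word frequencies. Our decipherment length is an analogue of Shannon's unicity distance [27] for ciphertexts that are individually uniform.

### 4.2 RECOVERING A HIDDEN HYPERCUBE

The closest technical work concerns subsampled hypercubes. Kapralov, Trevisan and Wrzos-Kaminska [22] recover coordinate cuts in time exponential in the number of vertices, and obtain exact recovery for suitable samples of distance-$k$ hypercubes. They use the Friedgut–Kalai–Naor theorem [13] to recognize coordinates, as we do. Buhai, Mazzali and Wrzos-Kaminska [7] efficiently recover the labels of all but a polynomially small (in $D$) fraction of the vertices of a percolated hypercube.

The percolated hypercube is the limit of our binary model under extremely weak noise. Theorem 2 covers the range from this limit to a constant fraction of corrupted letters, and Theorems 5 and 8 cover general corrupters. We know of no earlier determination of these thresholds or of the optimal noise window.

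### 4.3 COMMUNITY DETECTION, MATCHING AND OTHER TOOLS

Rough recovery followed by local correction is standard for stochastic block models, where Hellinger-type thresholds also appear [1, 2]. In our problem every word is a separate class. Cycle bounds for assignment problems come from database alignment and planted matching [9, 11].

Our rough recovery step combines weak regularity decompositions [14, 25], cut-norm approximation [3], cut-norm concentration for sparse graphs [16], and subspace enumeration [4]. Lemma 12 uses the Gaussian PAC-Bayesian method of [5, 24]. Lemma 14 adapts the entropy proof of the edge-isoperimetric inequality [6, Chapter 4]. The value $\frac12$ in Corollary 4 is the classical connectivity threshold [12].

## 5 DISCUSSION AND CONCLUSION

Noise has two separate effects on multi-view demixing. Discrepancies between words connect the vocabulary, and $\mu$ measures this benefit. Discrepancies between letters blur neighbouring words, and $\Delta$ measures what survives. The benefit saturates at noise of order $1/D$, while the cost begins only at constant noise. The optimum is therefore a wide window.

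The results assume finite alphabets, uniform marginals, and a known letter law shared by all positions. The sample sizes are exponential in $D$, which the lower bounds show to be unavoidable for unrestricted mixing. The running times have large exponents, and we make no claim of practicality. We do not treat noise tending to its maximum value, or nonuniform word frequencies. In the latter case frequency analysis and parallel text would both contribute information.

---

# APPENDIX

## A PRELIMINARIES

A stone of *intensity* $d$ has a Poisson$(dK)$ number of lines. This number is concentrated and a decoder may discard lines, so it suffices to prove the theorems for such stones, after adjusting $\gamma$. The counts of distinct lines are then independent Poisson variables, and a stone can be split into independent batches.

In the analysis we identify words with their spellings. The algorithms never use this identification. "Whp" means with probability tending to one, and $c,C$ are positive constants independent of $D$. A *partner* of a word is another word on the same line. The transition matrix from view $j$ to view $l$ is $W_{jl}=w_{jl}^{\otimes D}$.

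Norms and inner products of functions refer to the uniform probability measure. For a matrix $B$, put

$$\|B\|_\square=\max_{|F|,|G|\le1}\langle F,BG\rangle .$$

This is the operator norm from $L^\infty$ to $L^1$.

**Lemma 9 (Small sets).** *Let $w$ be doubly stochastic with norm $\rho$ on mean-zero functions, and let $W=w^{\otimes D}$. If $S\subset\mathcal Z$ has density $\alpha$, then for every integer $n\ge0$,*

$$\|W1_S\|_2^2\le\alpha\big[\rho^{2n}+(1-\rho^{2n})(3\sqrt q)^n\sqrt\alpha\,\big].$$

*If $\rho$ is bounded away from one, then $\|W1_S\|_2^2\le C\alpha^{1+c}$.*

*Proof.* Let $F$ be the projection of $1_S$ onto the span of the functions of at most $n$ positions. Hypercontractivity [10, Theorem 10.21] gives $\|F\|_4^2\le(3\sqrt q)^n\|F\|_2^2$. Since $\|F\|_2^2=\langle F,1_S\rangle\le\|F\|_4\alpha^{3/4}$, we get $\|F\|_2^2\le(3\sqrt q)^n\alpha^{3/2}$.

The operator $W$ preserves the orthogonal decomposition by degree and has norm at most $\rho^k$ in degree $k$. Hence $\|W1_S\|_2^2\le\|F\|_2^2+\rho^{2n}(\alpha-\|F\|_2^2)$. For the last claim take $n=\lfloor\ln(1/\alpha)/(4\ln(3\sqrt q))\rfloor$. ∎

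Call $\phi:\mathcal Z\to[q]$ *balanced* if it takes each value with probability at least $1/(2q)$. The next lemma is a variant of the theorem in [13].

**Lemma 10 (Recognizing a letter).** *Let $\xi:[q]\to\mathbb R^m$ be a Sidon map and let $\zeta$ be small enough in terms of $\xi$. Suppose that $\phi$ is balanced and $\|\xi\circ\phi-F\|_2\le\zeta$ for some additive function $F(z)=F_0+\sum_iF_i(z_i)$. Then there are a position $i$ and a permutation $\kappa$ with $\mathbb P(\phi(z)\ne\kappa(z_i))\le C\zeta$, where $C$ depends only on $\xi$.*

*Proof.* Centre the $F_i$ and put $v(J)=\sum_{i\in J}\|F_i\|_2^2$. Choose $r>0$ such that every nonzero vector $\xi(a)+\xi(b)-\xi(a')-\xi(b')$ has length greater than $4r$. In particular, the points $\xi(a)$ are more than $4r$ apart.

Let $z,z'$ be independent and uniform. Let $z^J$ agree with $z'$ on $J$ and with $z$ elsewhere. The event $E_J=\{|F(z)-F(z^J)|>2r\}$ depends only on the positions in $J$, so $E_J$ and $E_{J^c}$ are independent.

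Except with probability $4\zeta^2/r^2$, we have $|F-\xi\circ\phi|\le r$ at all of $z,z',z^J,z^{J^c}$. On this event, $E_J$ occurs exactly when $\phi(z)\ne\phi(z^J)$, and likewise for $J^c$. The identity

$$F(z)+F(z')=F(z^J)+F(z^{J^c})$$

and the Sidon property then force $\phi(z)\in\{\phi(z^J),\phi(z^{J^c})\}$. Therefore $\mathbb P(E_J)\mathbb P(E_{J^c})=O(\zeta^2)$.

If $\mathbb P(E_J)=O(\zeta)$, then $\mathbb P(\phi(z)\neq\phi(z^J))=O(\zeta)$, so $2v(J)=\mathbb E|F(z)-F(z^J)|^2=O(\zeta)$. Thus $\min\{v(J),v(J^c)\}\le C_1\zeta$ for every $J$.

Balance bounds $v(\{1,\dots,D\})$ below by a positive constant. Take the first $i$ with $v(\{1,\dots,i\})>C_1\zeta$. The positions before $i$ and those after $i$ each contribute at most $C_1\zeta$. Hence $\|\xi\circ\phi-F_0-F_i\|_2^2=O(\zeta)$.

Let $\kappa(a)$ be a letter whose image under $\xi$ is nearest to $F_0+F_i(a)$. Then $\mathbb P(\phi\ne\kappa(z_i))=O(\zeta)$, and balance makes $\kappa$ surjective. ∎

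## B ROUGH RECOVERY

We first recover each position on most words.

**Lemma 11.** *Let $\xi$ be a Sidon map with orthonormal mean-zero coordinates $\xi_1,\dots,\xi_m$. Let $P$ be the orthogonal projection onto the span of the $mD$ functions $\xi_k(z_i)$. For every $\alpha>0$ there are $\eta>0$ and an algorithm, running in time $K^{O(1)}$, with the following property. Given $B$ with $\|B-P\|_\square\le\eta$, it returns $D$ maps $\mathcal Z\to[q]$, one for each position in some order. Each agrees with a relabelling of the letter at its position outside a fraction $\alpha$ of the words.*

*Proof.* For any matrix $E$, the algorithm of Alon and Naor [3] finds, in polynomial time, sign functions $F,G$ with $\langle F,EG\rangle\ge c_0\|E\|_\square$. Here $c_0>0$ is absolute.

Start from $B_0=0$ and apply this algorithm to $B-B_k$. Stop if the value found is at most $2\eta$. Otherwise form $B_k+\eta F\langle G,\cdot\rangle$, and clip its singular values at one to obtain $B_{k+1}$.

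In a step that does not stop, $\langle F,(P-B_k)G\rangle\ge\eta$. Clipping is the Hilbert–Schmidt projection onto a convex set containing $P$. Hence

$$\|P-B_{k+1}\|_{\rm HS}^2\le\|P-B_k\|_{\rm HS}^2-\eta^2 .$$

Since $\|P\|_{\rm HS}^2=mD$, we stop at a contraction $B_*$ of rank at most $mD/\eta^2$, with $\|B_*-P\|_\square=O(\eta)$.

Put $\Xi_i(z)=\xi(z_i)$. Then $\|B_*\Xi_i-\Xi_i\|_1=O(\eta)$ and $\|B_*\Xi_i\|_2\le\sqrt m$. Enumerate an $\eta$-net of the ball of radius $\sqrt m$ in $(\operatorname{range}B_*)^m$. This space has dimension $n=O(D)$, so a cubic lattice of mesh $\eta/\sqrt n$ gives a net of size $e^{O(n)}=K^{O(1)}$.

Round each net point, word by word, to the nearest value of $\xi$. This gives a list of maps $\phi$. For each $i$, one of them equals $z_i$ outside a fraction $O(\eta)$ of the words.

Retain the balanced maps for which $G=\xi\circ\phi$ satisfies $\|G\|_2^2-\langle G,BG\rangle\le\sqrt\eta$. The left side is $\|G-PG\|_2^2+O(\eta)$. For small $\eta$, the maps just described are retained, and Lemma 10 shows that every retained map is within $\alpha$ of a relabelled letter.

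Relabelled letters at different positions disagree with probability at least $\frac12$. Taking $\alpha<\frac1{10}$, we can therefore group the retained maps by position and keep one from each group. ∎

When the noise vanishes, the spectral gap of $W_{12}$ vanishes too. To construct $B$ in that regime, we need concentration on the scale of the gap.

For two resampling views, write $W=W_{12}$. Regard the stone as a bipartite multigraph on $V=\mathcal Z\times\{1,2\}$. A pair $e=(u,v)$ has multiplicity $A_e$ with mean $\lambda_e=dW(u,v)$. Let $L$ be the graph Laplacian and $\bar L=\mathbb EL$. Write $\nabla_eF$ for the difference of $F$ across $e$, and set

$$\mathcal E(F)=\sum_eA_e(\nabla_eF)^2,\qquad \bar{\mathcal E}(F)=\sum_e\lambda_e(\nabla_eF)^2,\qquad \tau=(1-\rho)d .$$

The eigenvalues of $\bar L$ are $d(1\pm\rho^k)$, each with multiplicity $\binom Dk(q-1)^k$.

**Lemma 12.** *Suppose $2d\mu\ge\ln K$. For every fixed $\delta>0$, whp,*

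$$|\mathcal E(F)-\bar{\mathcal E}(F)|\le\delta\big(\bar{\mathcal E}(F)+\tau K\big)\qquad\text{for all }F:V\to[-1,1].$$

*Proof.* Note that $\tau\ge\epsilon d\ge\mu d/D\ge\frac12\ln q$. Fix $0<t\le\frac19$. Let $\nu_F$ be the Gaussian law on $\mathbb R^V$ with mean $F$ and covariance $\Sigma=t^{-2}(\tau I+\bar L)^{-1}$. Let $r_e$ be the variance of $\nabla_eH$ for $H\sim\nu_F$.

All but a fraction $o(1)$ of the eigenvalues of $\bar L$ have $k\ge D/4$. These are at least

$$d\big(1-(1-\epsilon)^{D/4}\big)\ge d\mu/4\ge(\ln K)/8 .$$

By symmetry, all diagonal entries of $\Sigma$ equal $\operatorname{tr}\Sigma/(2K)$, which is therefore $o(1)$. So $\max_er_e=o(1)$. Also $\sum_e\lambda_er_e=\operatorname{tr}(\bar L\Sigma)\le2K/t^2$, whence $\sum_e\lambda_er_e^2=o(K)$. The inequalities of Chebyshev and Markov give, whp,

$$\Big|\sum_e(A_e-\lambda_e)r_e\Big|+\sum_e(A_e+\lambda_e)r_e^2=o(K). \tag{3}$$

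Let $\psi(y)=\min\{y^2,9\}$, and define

$$Z_\pm(H)=\exp\Big(\pm t\sum_e(A_e-\lambda_e)\psi(\nabla_eH)-t^2\sum_e\lambda_e(\nabla_eH)^4\Big).$$

Since $e^y-1-y\le y^2$ for $|y|\le1$, the Poisson moment generating function gives $\mathbb EZ_\pm(H)\le1$. With probability at least $1-2/K$, both integrals $\int Z_\pm\,d\nu_0$ are therefore at most $K$. On this event, Jensen's inequality gives, simultaneously for all $|F|\le1$,

$$\int\ln Z_\pm\,d\nu_F\le \mathrm{KL}(\nu_F\|\nu_0)+\ln K\le\tfrac12t^2\bar{\mathcal E}(F)+t^2\tau K+\ln K .$$

Because $|\nabla_eF|\le2$, truncation in $\psi$ occurs only if $|\nabla_e(H-F)|>1$. Gaussian fourth moments then give

$$\Big|\int\psi(\nabla_eH)\,d\nu_F-(\nabla_eF)^2-r_e\Big|\le27r_e^2,\qquad \int(\nabla_eH)^4d\nu_F\le32(\nabla_eF)^2+24r_e^2 .$$

Substituting these bounds and (3), we obtain

$$|\mathcal E(F)-\bar{\mathcal E}(F)|\le33t\,\bar{\mathcal E}(F)+t\tau K+o(K).$$

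Choose $t\le\delta/33$. ∎

**Proposition 13.** *Assume one of the following:*

*(i) $p$ is fixed with separated letters, and $d\to\infty$;*

*(ii) there are two resampling views with $\rho\ge\frac12$ and $2d\mu\ge\ln K$.*

*For every fixed $\alpha>0$, an efficient algorithm whp finds maps $\phi_{ji}$ such that $\phi_{ji}(z)=\kappa_{ji}(z_{\pi(i)})$ for all but $\alpha K$ words of view $j$. Here $\pi$ is a common permutation, and each tuple $(\kappa_{1i},\dots,\kappa_{Ni})$ preserves $p$.*

*Proof.* **Powering.** Let $Q,\bar Q$ be nonnegative matrices with bounded row and column sums, and suppose $\|Q-\bar Q\|_\square\to0$. Both are bounded on $L^1$ and on $L^\infty$, so telescoping gives $\|Q^n-\bar Q^n\|_\square\to0$ for fixed $n$.

Suppose also that $\bar Q$ is symmetric and positive semidefinite. Let it have eigenvalue $1$ on constants, $\lambda$ on the range of a projection $P$, and at most $\lambda'<\lambda$ elsewhere. If $P_0$ projects onto constants, then

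$$\|\lambda^{-n}(Q^n-P_0)-P\|_\square\le(\lambda'/\lambda)^n+o(1). \tag{4}$$

**Case (i).** Let $A$ be the count matrix of views $j$ and $l$. For fixed sign functions and $0<\delta<1$, a Poisson Chernoff bound gives

$$\mathbb P\big(\langle F,(A/d-W_{jl})G\rangle>\delta\big)\le e^{-\delta^2dK/4}.$$

A union bound over the $4^K$ pairs shows that $\|A/d-W_{jl}\|_\square\to0$ in probability.

Set to zero all rows and columns whose sum exceeds $2d$. This removes $o(dK)$ lines in expectation. For the resulting matrix $\tilde A$, apply (4) with $Q=\tilde A\tilde A^\top/d^2$, $\bar Q=W_{jl}W_{jl}^\top$ and $\lambda=\rho_{jl}^2$. Positivity of $p$ gives $\rho_{jl}<1$. The $\lambda$-eigenspace is therefore the space in Lemma 11 for $\xi_{jl}$, and the gap below it is independent of $D$. So Lemma 11 applies to view $j$.

**Case (ii).** Take $Q=\tau(\tau I+L)^{-1}$ and $\bar Q=\tau(\tau I+\bar L)^{-1}$. Both are symmetric and stochastic. For $|G|\le1$,

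$$\min_F\Big[\mathcal E(F)+\tau\sum_{v\in V}(F(v)-G(v))^2\Big]=\tau\,G^\top(I-Q)G .$$

The minimizer $QG$ takes values in $[-1,1]$, and the minimum is at most $2\tau K$. The same holds for the barred quantities. By Lemma 12, the two minima differ by at most $3\delta\tau K$. Polarization gives $\|Q-\bar Q\|_\square\to0$ in probability.

The matrix $\bar Q$ has eigenvalue $\frac12$ on the mean-zero additive functions that coincide in the two views. Its other eigenvalues on mean-zero functions are at most $\frac25$. The projection onto this eigenspace is $\frac12\left(\begin{smallmatrix}P&P\\P&P\end{smallmatrix}\right)$, where $P$ projects onto all mean-zero additive functions on $\mathcal Z$. Twice a diagonal block of the approximation in (4) is thus a valid input for Lemma 11, with $\xi$ listing the vertices of a regular simplex.

**Alignment.** In both cases $d\to\infty$. A Chernoff bound and a union bound over all $q^{NK}$ tuples of maps $\phi_j:\mathcal Z\to[q]$ show that the empirical law of $(\phi_j(z_j))_j$ is uniformly within $o(1)$ of its population law.

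For each map found in view 1, choose one map in every other view, and relabellings of all $N$ maps, to bring the empirical law closest to $p$. A correct choice is within $O(\alpha)+o(1)$ of $p$. A choice using different positions is that close to a law in which two views are independent. A choice whose relabellings do not preserve $p$ is that close to a different relabelling of $p$.

Both kinds of incorrect law are at distance at least some $\delta_0>0$ from $p$, uniformly in case (ii). For small $\alpha$, the chosen tuples are therefore correct. ∎

The permutations in Proposition 13 preserve the model, so from now on we absorb them into the true spellings.

## C PROOF OF THE UPPER BOUNDS IN THEOREMS 5 AND 8

The laws $p_j(\cdot\mid a)$ are distinct because $\xi_{jl}$ is injective and $\rho_{jl}>0$. Hence $\Delta,\mathcal I>0$. Put $b_*=\max p/\min p$.

### C.1 VOTING

Suppose we have current spellings and a fresh batch. For a word $u$ in view $j$, define

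$$\Lambda_i(u,a)=\sum_{\text{lines through }u}\ln p_j(\hat b_i\mid a),$$

where $\hat b_i$ lists the current $i$th letters of the partners. The *vote* chooses a letter maximizing $\Lambda_i(u,\cdot)$. Given the past, the scores of different words in the same view are independent.

For a set $S$ of words with parts $S_l$ in the different views, put $e_S(u)=\sum_{l\ne j}W_{jl}1_{S_l}(u)$. This bounds the probability that a line through $u$ has a partner in $S$.

Fix $\eta>0$ so small that

$$\theta:=e^{-\mathcal I}+b_*\eta\le e^{-\mathcal I/(1+\gamma/4)}.$$

Let $S$ be the set of words whose current $i$th letter is wrong. If $e_S(u)\le\eta$ and $u$ lies on $n$ fresh lines, then Chernoff's bound for each competing letter gives

$$\mathbb P(\text{the vote at }(u,i)\text{ is wrong})\le q\theta^n. \tag{5}$$

We also need the following observation. Every entry of $W_{jl}$ is at most $K^{-c}$, since $p>0$. Suppose that, within each view, words belong to $S$ independently with probabilities at most $\delta$. Hoeffding's inequality [17] gives

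$$\max_ue_S(u)\le N(\delta+1/D), \tag{6}$$

except with probability $N^2K\exp(-2K^c/D^2)$.

Apply Proposition 13 to a batch of intensity $d_0=\sqrt{\ln D}$. Then vote repeatedly, using a fresh batch of intensity $d_0$ each time. For a fixed position, let $S^{(t)}$ be the error set after $t$ rounds, and put

$$U^{(t)}=\{u:e_{S^{(t)}}(u)>\eta\},\qquad \beta_t=|U^{(t)}|/K.$$

By (5), the set $S^{(t+1)}\setminus U^{(t)}$ satisfies the hypothesis of (6) with $\delta=qe^{-d_0(1-\theta)}=o(1)$. Consequently

$$U^{(t+1)}\subset\{u:e_{U^{(t)}}(u)>\eta/2\}.$$

Lemma 9 and Markov's inequality give $\beta_0\le C\alpha^{1+c}$ and $\beta_{t+1}\le C\beta_t^{1+c}$. For small enough $\alpha$, it follows that $\beta_t\le2^{-(1+c/2)^t}$. Whp this holds for all positions and all $t=O(\ln D)$.

### C.2 MOST WORDS

After $O(\ln\ln D)$ rounds, $\beta_t\le D^{-2}$ at every position. The union of the $D$ sets $U^{(t)}$ then has at most $K/D$ words. These rounds use intensity $o(\ln D)$.

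Since $\ln\ln K\sim\ln D$, there remains a batch of intensity $(1+\gamma/2)\ln D/\mathcal I$. Use it for one more vote. A given word lies on at least $(1+\gamma/3)\ln D/\mathcal I$ of its lines with probability $1-o(1)$. If the word is outside the union above, (5) bounds the probability of any wrong letter by

$$qD\cdot D^{-(1+\gamma/3)/(1+\gamma/4)}+o(1)=o(1).$$

Markov's inequality proves part 1 of Theorem 8.

### C.3 ALL WORDS

Run $O(\ln D)$ rounds, so that every $U^{(t)}$ is empty, and then the final vote of C.2. Each word is now misspelled with probability $o(1)$, independently within each view. By (6), whp the set $S$ of misspelled words satisfies $\max_ue_S(u)\le\delta$ for some $\delta=o(1)$.

The intensity used so far is $o(D)$. Take a last batch of intensity

$$d'=(1+\gamma/2)\ln K/\min\{1,2\Delta\}.$$

There are constants $c_1,c_2,k_0>0$ such that the following hold whp for every word.

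1. It lies on at least $c_1D$ lines. This follows from the Poisson lower tail, since $d'\ge(1+\gamma/2)\ln K$.
2. Only $o(D)$ of these lines have a misspelled partner. Their number is Poisson with mean $o(D)$, so it exceeds any fixed positive multiple of $D$ with probability $o(K^{-2})$.
3. If the true letters of the partners were used, its true letter would win by at least $c_2D$ at all but $k_0$ positions.

For the third claim, condition on the number of lines, assumed at least $c_1D$. The positions are then independent. Each margin is a sum of bounded independent terms with positive mean, so a position fails with probability at most $K^{-c}$. More than $k_0$ failures have probability at most $(DK^{-c})^{k_0+1}$, which is below $K^{-2}$ for large $k_0$.

It follows that every voted spelling is within Hamming distance $k_0$ of the truth. In each view, find a bijection $\sigma$ maximizing

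$$\sum_u\sum_i\Lambda_i(u,\sigma(u)_i),$$

subject to $\sigma(u)$ being within distance $k_0$ of the vote for $u$. This is a linear assignment problem, and the identity is feasible.

If another bijection is optimal, one of its cycles of length $n\ge2$ has nonnegative total gain. Each step $u\to u'$ of that cycle has distance at most $2k_0$, and gain

$$Y(u,u')=\sum_i[\Lambda_i(u,u'_i)-\Lambda_i(u,u_i)].$$

With true partner letters, one line contributes a factor to $e^{Y/2}$ whose mean is at most $1-\Delta$. Misspelled partners add at most $b_*^{k_0}\delta$ to that mean. Hence

$$\mathbb Ee^{Y(u,u')/2}\le\exp\big(-d'(\Delta-b_*^{k_0}\delta)\big)\le K^{-1/2-\gamma/5}.$$

The gains along a fixed cycle are independent. The probability that any such cycle has nonnegative gain is at most

$$\sum_{n\ge2}K\big[(qD)^{2k_0}K^{-1/2-\gamma/5}\big]^n\longrightarrow0 .$$

This proves the upper bound in Theorem 5. ∎

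The constants depend on $p$ only through the maps $\xi_{jl}$ and positive lower bounds on $\min p$, $\Delta$, $\delta_0$, the $\rho_{jl}$ and the spectral gaps. The proof is therefore uniform over resampling laws with $\epsilon$ in a compact subset of $(0,1-1/q)$.

## D PROOF OF THE UPPER BOUND IN THEOREM 2

By the preceding remark, it suffices to treat $\epsilon\le\epsilon_*$, for a constant $\epsilon_*(\gamma,q)>0$ of our choice. We are given

$$d\min\{1,2\mu\}\ge(1+\gamma)\ln K. \tag{7}$$

Use the graph notation of Appendix B. For $S\subset V$, let $\partial(S)$ count the lines with exactly one end in $S$, and let $\bar\partial(S)$ be its mean. For $U\subset\mathcal Z$, write $W(U,U^c)=\sum_{u\in U,\,v\notin U}W(u,v)$.

**Lemma 14 (Isoperimetry).** *Let a nonempty $S\subset V$ have parts $S_1,S_2\subset\mathcal Z$ in the two views. Put $U=S_1\cup S_2$ and $k=|U|$. Then*

$$\bar\partial(S)\ge d\,W(U,U^c)\qquad\text{and}\qquad\bar\partial(S)\ge d\min\{1,2\mu\}\,k\,\frac{\ln(K/k)}{\ln K}.$$

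*Proof.* Put $y=\ln(K/k)/\ln K$. We first show that every $U\subset\mathcal Z$ of size $k$ satisfies

$$W(U,U^c)\ge\mu ky. \tag{8}$$

Let $z$ be uniform on $U$. A step of $W$ resamples a random set $J$ of positions, each included with probability $1-\rho$. Suppose $|J|=n\ge1$, and let $\nu$ count the elements of $U$ that agree with $z$ outside $J$. By concavity in $\ln\nu$, the probability of leaving $U$ is

$$1-\frac{\nu}{q^n}\ge(1-q^{-n})\Big(1-\frac{\ln\nu}{n\ln q}\Big).$$

For fixed $J$, the chain rule for Shannon entropy gives

$$\mathbb E\ln\nu=H(z_J\mid z_{J^c})\le\sum_{i\in J}H(z_i\mid z_1,\dots,z_{i-1}).$$

The right side averages to $(n/D)\ln k$ over sets of size $n$. Since $\mathbb E(1-q^{-|J|})=\mu$, this proves (8).

Now put $U'=S_1\cap S_2$ and expand

$$\bar\partial(S)/d=\sum_{u,v}W(u,v)\,|1_{S_1}(u)-1_{S_2}(v)| .$$

The diagonal terms sum to $(1-\mu)(k-|U'|)$. For the other terms, use the symmetry of $W$ and the inequality

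$$|a-b|+|a'-b'|\ge|a\vee a'-b\vee b'|+|a\wedge a'-b\wedge b'|.$$

They sum to at least $W(U,U^c)+W(U',U'^c)$, which proves the first claim. Applying (8) to both sets, with $|U'|\le k$ and $y\le1$, gives

$$\bar\partial(S)/d\ge y\big[(k-|U'|)+2\mu|U'|\big]\ge yk\min\{1,2\mu\}.\qquad∎$$

A *letter set* is the set $T\subset V$ of all words, in both views, with a given letter at a given position. There are $qD$ letter sets.

**Lemma 15.** *Assume (7). For every $\ell\ge0$ there are $\alpha_\ell,\epsilon_\ell>0$ such that the following holds whp when $\epsilon\le\epsilon_\ell$. For every letter set $T$ and every $S\subset V$ with $0<|S|\le\alpha_\ell K$,*

$$\partial(T\triangle S)-\partial(T)>\ell\tau|S| .$$

*Proof.* The left side is $X-Y$, where $X$ counts the lines crossing $S$ but not $T$, and $Y$ counts those crossing both. These are independent Poisson variables whose means add to $\bar\partial(S)$. A line crossing $T$ has a discrepancy at a prescribed position, so $\mathbb EY\le\epsilon d|S|\le\tau|S|$. For $t>0$, it follows that

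$$\mathbb P(X-Y\le\ell\tau|S|)\le\exp\big(-(1-e^{-t})\bar\partial(S)+(t\ell+e^t)\tau|S|\big). \tag{9}$$

Let $U$ and $k$ be as in Lemma 14, so that $k\le|S|\le2k$. Given an integer $n$, choose $\alpha_\ell$ and $\epsilon_\ell$ so small that $(3\sqrt q)^n\sqrt{\alpha_\ell}\le\frac12$ and $n(1-\rho)\le1$. Apply Lemma 9 to $W^{1/2}$, the resampling kernel with parameter $\sqrt\rho$. This gives

$$\bar\partial(S)\ge dW(U,U^c)\ge\tfrac12dk(1-\rho^n)\ge\tfrac18n\tau|S| .$$

Choose first $t$ and then $n$ large. The exponent in (9) is then at most $-\frac{1+\gamma/2}{1+\gamma}\bar\partial(S)$. By Lemma 14 and (7), the probability is at most $(k/K)^{(1+\gamma/2)k}$.

At most $3^k\binom Kk\le(3eK/k)^k$ sets $S$ have a given value of $k$. The total failure probability is therefore at most

$$qD\sum_{1\le k\le\alpha_\ell K}\big(3e(k/K)^{\gamma/2}\big)^k .$$

Decrease $\alpha_\ell$ so that $3e\alpha_\ell^{\gamma/2}\le\frac12$. The terms with $k\le\sqrt K$ sum to $O(K^{-\gamma/4})$, and the others to $O(2^{-\sqrt K})$. ∎

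We can now finish the proof. Take $\alpha_0$ from Lemma 15 with $\ell=0$. Then set $\ell=4/\alpha_0$ and $\beta=\min\{\alpha_0/4,\alpha_\ell/2\}$. Choose $\epsilon_*$ so that both uses of the lemma apply and $\rho\ge\frac12$.

For each letter set $T$, Proposition 13(ii) supplies a set $T_0$ with $|T_0\triangle T|\le\beta K$. Compute

$$T'\in\arg\min_{R\subset V}\ \big[\partial(R)+\ell\tau|R\triangle T_0|\big].$$

This is a minimum cut problem with one source and one sink. Put $S=T'\triangle T$.

Whp every letter set has $\partial(T)\le2\tau K$, since its mean is at most $\tau K$ and $\tau\ge\frac12\ln q$. Comparing the objective at $T'$ and at $T$ gives

$$|S|\le(2/\ell+2\beta)K\le\alpha_0K.$$

Lemma 15 with parameter $0$ now gives $\partial(T')\ge\partial(T)$. Optimality forces $|T'\triangle T_0|\le|T\triangle T_0|$, so $|S|\le2\beta K\le\alpha_\ell K$.

Optimality also gives $\partial(T')-\partial(T)\le\ell\tau|S|$. By Lemma 15 with parameter $\ell$, the set $S$ is empty. All letter sets are recovered exactly, which deciphers the stone. ∎

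## E PROOF OF THE LOWER BOUNDS

The mixings are now independent and uniformly random. Call $z\mapsto(\kappa_i(z_{\pi(i)}))_i$ a *gauge map*. A gauge map other than the identity moves at least $K/q$ spellings. So one output cannot be correct for two distinct mixings of a view that differ on fewer than $K/q$ words.

Sections E.1–E.3 prove the lower bound in Theorem 2. Sections E.1 and E.3 prove the one in Theorem 5.

### E.1 MISSING WORDS

Suppose $d\le(1-\gamma)\ln K$. The number of absent words in view 1 is binomial with mean at least $K^\gamma$. For any fixed $n$, there are whp at least $n$ of them.

Permuting the spellings of the first $n$ absent words preserves the posterior probability. An output is correct for at most one of these $n!$ arrangements. The success probability is thus at most $1/n!+o(1)$, and $n$ is arbitrary.

### E.2 PERFECT TRANSLATIONS

Consider two resampling views with $2d\mu\le(1-\gamma)\ln K$. Reveal the dictionary $f_2\circ f_1^{-1}$ to the decoder. Call the pair $(f_1(u),f_2(u))$ *isolated* if neither of its words occurs with any other partner.

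A given pair is isolated with probability $e^{-2d\mu}$, so the expected number is $m_0\ge K^\gamma$. For $u\ne u'$, both pairs are isolated with probability $e^{-4d\mu+2dW(u,u')}$. Since $W(u,u')\le\mu/D$, we have

$$\sum_{u'\ne u}\big(e^{2dW(u,u')}-1\big)=O(D).$$

The variance of the count is therefore at most $m_0+O(Dm_0^2/K)$, so the count tends to infinity in probability.

Permuting the spellings of $n$ isolated pairs, simultaneously in both views, preserves the dictionary. It also preserves the likelihood, because $W(u,u)=1-\mu$ for all $u$. The argument of E.1 applies.

### E.3 CONFUSABLE WORDS

Suppose $2d\Delta\le(1-\gamma)\ln K$. In Theorem 2 this case is needed only when $2\Delta<1$, so the entries of $p$ are bounded away from zero. Also $d=O(D)$.

Let $j,a,a'$ attain the minimum in $\Delta$. Choose $n=\lfloor K/(3q)\rfloor$ disjoint pairs of spellings that differ only in having first letter $a$ or $a'$. Reveal everything about the mixings except the orientation of each of these pairs in view $j$.

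An output can be correct for at most one vector of orientations. The decoder must therefore solve $n$ independent binary testing problems.

Let $P^+$ and $P^-$ be the two laws in one test. Each describes the Poisson processes of partners of two words, so $\sum\sqrt{P^+P^-}=e^{-2d\Delta}$. Let $P^*$ be the probability law proportional to $\sqrt{P^+P^-}$, and put $Y=\ln(P^+/P^-)$.

Under $P^*$, the variable $Y$ is the difference of two independent, identically distributed compound Poisson sums with bounded jumps. Hence $\mathbb E^*|Y|=O(\sqrt d)$. By Jensen's inequality, the Bayes error is

$$\tfrac12\sum\min\{P^+,P^-\}=\tfrac12e^{-2d\Delta}\,\mathbb E^*e^{-|Y|/2}\ge\tfrac12e^{-2d\Delta-O(\sqrt d)}\ge K^{-1+\gamma/2}.$$

All tests succeed with probability at most $(1-K^{-1+\gamma/2})^n\to0$.

### E.4 PROOF OF PART 2 OF THEOREM 8

Suppose $d\le(1-\gamma)\ln D/\mathcal I$. Let view $j$ attain the minimum in $\mathcal I$, and reveal the other mixings.

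Consider an auxiliary model in which every word of view $j$ receives an independent uniform spelling. Each word then receives a Poisson$(d)$ number of lines, with partners drawn letter by letter from $p_j$. Conditioning on all spellings being distinct gives the true model. This event has probability $K!/K^K\ge e^{-K}$.

In the auxiliary model, the words and their data are independent. With $n$ lines, the Bayes error for one letter is at least $e^{-n(\mathcal I+o(1))}$, by Chernoff's theorem for the hardest pair of letters [8, Section 11.9]. Given $n$, the positions are independent.

A word has at most $(1-\gamma/2)\ln D/\mathcal I$ lines with probability $1-o(1)$. The best probability of guessing its entire spelling is therefore at most

$$\delta=(1-D^{-1+\gamma/3})^D+o(1)=o(1).$$

For a fixed gauge map and a fixed set of $\lceil\alpha K\rceil$ words, any decoder is correct on the whole set with probability at most $\delta^{\alpha K}$. Take a union bound over sets and gauge maps, and then condition on distinct spellings. In the true model, the probability of spelling at least $\alpha K$ words correctly is at most

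$$e^K\,2^K\,D!\,(q!)^D\,\delta^{\alpha K}\longrightarrow0$$

for every fixed $\alpha>0$. ∎

## F THE SEPARATED LETTERS ASSUMPTION AND THE COROLLARIES

**Examples for Definition 6.** For $q=2$, the map $\xi$ takes the values $\pm1$. For resampling corrupters, its values are the vertices of a regular simplex. Both are Sidon maps.

For the generic statement, identify the matrices with unit row and column sums with the linear maps on the mean-zero subspace of $\mathbb R^q$. Lebesgue measure on these maps is equivalent to the standard Gaussian measure. Under the latter, the top singular value is almost surely positive and simple, and its singular direction is uniform. The Sidon property fails only on finitely many proper hyperplanes. Finally, each $p\mapsto w_{jl}$ is a surjective affine map between the relevant affine spaces, so it pulls null sets back to null sets.

**Proof of Corollary 4.** Take $q=2$ and $\epsilon=K^{-2}$. For $0<r<1$, choose $d$ such that

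$$2d\epsilon(1-\epsilon)^{D-1}=-\ln(1-r).$$

The expected number of lines with two or more discrepancies is $O(D^2/K)$. Identify each word with its exact translation. Each hypercube edge then carries at least one line with probability $r$, independently of the other edges. Moreover, $2d\mu/\ln K\to-\log_2(1-r)$, which exceeds one exactly when $r>\frac12$.

From the unlabelled graph, we can simulate a stone with $f_1=f_2$, up to total variation $o(1)$. On each edge, place a Poisson$(-\ln(1-r))$ number of lines, conditioned to be positive and oriented at random. At each vertex $x$, add a Poisson$(d(1-\mu))$ number of lines $(x,x)$. The stone has $O(K^3)$ lines, so Appendix D gives the positive result. The case $r=1$ follows by first deleting edges at random.

Conversely, the graph can whp be computed from the stone and its dictionary. Section E.2 therefore gives the negative result. ∎

**Proof of Corollary 7.** By data processing, adding views cannot decrease $\Delta$. The other views depend on $z_{1i}$ only through $s_i$, so $\Delta$ is at most its value when they are replaced by $s_i$.

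The plurality letter among the other views equals $s_i$ with probability tending to one as $N\to\infty$. Data processing and continuity give the matching lower limit. By the symmetry of the resampling kernel, this limit is the value of $\Delta$ for one noisy and one noiseless view. Now apply Theorem 5. ∎
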